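\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Hm}{\mathcal H^1}
\newcommand{\M}{\mathbb M}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ \textbf{#1.}\ }

\title{Structure and regularity of planar robust optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
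We study the Eulerian model of robust optimal transport of De Masi, Marchese and Massaccesi, in the plane and with construction cost $\theta^\alpha$, $0<\alpha<1$. Its optimal networks may contain cycles, and were only known to be rectifiable. We prove that each of them is a locally finite graph with straight edges away from the sources, the targets, and the boundaries of the domain and of the damages. If the domain is convex, no damage meets its boundary, and sources, targets and damages lie in $k$ discs of arbitrary radii, then at most $C(\alpha)k$ edges reach outside the doubled discs, however many scenarios there are.

The proofs rest on a Lagrangian structure hidden in the Eulerian model: in almost every square free of data, an optimal network is a superposition of curves which solves a mailing problem.
\end{abstract}

\maketitle

\section{Introduction and main results}

Optimal networks of branched transport have no cycles, and their regularity theory is built on this fact. Networks which have to survive damage do have cycles, the veins of a leaf being the standard example \cite{KSM10}. De Masi, Marchese and Massaccesi \cite{DMM25} recently proposed a variational model for such networks and proved that it has minimizers. These are rectifiable measures, which a priori could have dense support and loops at every scale. In this paper we ask whether they are graphs, and how many loops robustness can produce.

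We consider the Eulerian formulation of \cite{DMM25} in the plane, with a power cost. The data are:
\begin{itemize}
\item a compact set $X\subset\R^2$ and an exponent $\alpha\in(0,1)$;
\item a finite signed measure $\nu=\nu^+-\nu^-$ on $X$, describing targets and sources;
\item countably many relatively open sets $S_i\subseteq X$, the \emph{damages}, with probabilities $a_i$;
\item a bounded pay-off $h(i,x)\ge0$, continuous in $x$.
\end{itemize}
A competitor consists of a \emph{network}, that is, a $1$-rectifiable measure $\mu=\theta\Hm\llcorner E$ on $X$, and of a \emph{recovery plan} for each scenario $i$, that is, a rectifiable $1$-current $T_i$ with
\[
\|T_i\|\le\mu,\qquad \supp T_i\subseteq X\setminus S_i,\qquad (\partial T_i)^\pm\le\nu^\pm .
\]
Its energy is
\begin{equation}\label{eq:energy}
\M^\alpha(\mu)-\sum_i a_i\int h(i,x)\dd|\partial T_i|(x),
\qquad\text{where }\ \M^\alpha(\mu)=\int_E\theta^\alpha\dd\Hm .
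\end{equation}
Minimizers exist by \cite[Theorem 1.1]{DMM25}.

The main difficulty in studying them is that the capacity of an edge is the \emph{supremum} of the flows which use it. The cost is therefore not concave in the flows, and a recovery plan may profitably split among routes which are paid for by other scenarios. Cycles do occur, even away from all the data (Example \ref{ex:free}).

\subsection{Finite structure of optimal networks}
Let
\[
\Sigma=\supp\nu\ \cup\ \overline{\textstyle\bigcup_i\partial S_i}\ \cup\ \partial X,
\qquad \Omega=\R^2\setminus\Sigma,
\]
with boundaries taken in $\R^2$. \emph{If $X$ is convex and no damage meets $\partial X$, we omit the term $\partial X$ from the definition of $\Sigma$.}

We say that $\mu$ is a \emph{locally finite graph} in $\Omega$ if near every point of $\Omega$ it is a finite sum of segments with constant multiplicities. A \emph{vertex} is then a point of $\Omega\cap\supp\mu$ near which $\mu$ is not a constant multiple of length on a line. An \emph{edge} is a component of the rest of $\Omega\cap\supp\mu$. We write $N(U)$ for the number of vertices and edges which meet a set $U\subseteq\Omega$. This number also bounds the number of independent cycles contained in $U$.

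Below, closed discs may have radius zero, and $2D$ is the disc concentric with $D$ and of twice its radius.

\begin{theorem}\label{thm:main}
Let $(\mu,\{T_i\})$ be any minimizer of \eqref{eq:energy}, with planar data as above. Then $\mu$ is a locally finite graph in $\Omega$. Moreover, if $\Sigma\cap B_{2R}(x_0)$ is covered by $k\ge0$ closed discs $D_1,\dots,D_k$, then
\begin{equation}\label{eq:linear}
N\Big(B_R(x_0)\setminus\bigcup_{j=1}^k2D_j\Big)\le C(k+1),
\end{equation}
where $C$ depends only on $\alpha$.
\end{theorem}

The constant is independent of the number of scenarios, of the masses, and of the radii and positions of the discs. Taking one disc of radius zero, we see that the graph is also finite near every isolated point of $\Sigma$. Taking $R$ large gives a global statement.

\begin{corollary}\label{cor:global}
Assume in addition that $X$ is convex and that no damage meets $\partial X$.
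\begin{enumerate}
\item If $\supp\nu$ and all the damages are contained in the union of $k\ge1$ closed discs, then at most $C(\alpha)k$ vertices and edges of $\mu$ reach outside the doubled discs.
\item If $\supp\nu$ consists of $k$ points and all the $S_i$ are empty, so that the scenarios differ only in their pay-offs, then $\mu$ is a finite graph with at most $C(\alpha)k$ edges.
\end{enumerate}
\end{corollary}

For instance, $k$ small sites can fail in $2^k$ combinations, but away from the sites an optimal network guards against all of them with a number of loops which is at most linear in the number of sites and terminals. Linear growth of the number of edges cannot be improved, as one sees from many distant source--target pairs. At the boundaries of the damages, local finiteness can fail (Example \ref{ex:wall}).

\subsection{Lagrangian description}
In \cite{DMM25} the Eulerian model is contrasted with a Lagrangian one, in which the network is a weighted family of curves. The starting point for Theorem \ref{thm:main} is that a planar Eulerian minimizer is itself, locally, an optimal family of unoriented curves. By an \emph{arc} we mean a simple rectifiable curve.

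\begin{theorem}\label{thm:lagr}
Let $(\mu,\{T_i\})$ be as in Theorem \ref{thm:main} and let $x_0\in\Omega$. For almost every $R$ such that $Q=x_0+[-R,R]^2\subset\Omega$, there are a countable family $\Gamma$ of arcs in $Q$ with endpoints on $\partial Q$, and summable weights $p_\gamma>0$, such that
\[
\mu\llcorner Q=\sum_{\gamma\in\Gamma}p_\gamma\,\Hm\llcorner\gamma .
\]
Moreover, if each $\gamma$ is replaced by an arc $\gamma'\subset Q$ with the same endpoints, then
\[
\int\Big(\sum_\gamma p_\gamma\one_\gamma\Big)^\alpha\dd\Hm\le\int\Big(\sum_\gamma p_\gamma\one_{\gamma'}\Big)^\alpha\dd\Hm .
\]
\end{theorem}

In other words, $\mu\llcorner Q$ solves a \emph{mailing problem}, in which the traffic between each pair of boundary points is prescribed. The recovery plans need not follow the arcs of $\Gamma$. What matters is that any routing of this one traffic pattern supports all scenarios, so that the supremum over scenarios is replaced by a sum and concavity is restored.

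Theorem \ref{thm:lagr} is proved in Section \ref{sec:lagr}, and Section \ref{sec:int} deduces the case $k=0$ of Theorem \ref{thm:main}. This only bounds the complexity at each scale. In Section \ref{sec:ann} we bound it in an annulus of arbitrary modulus, where the mailing problem acquires homotopy constraints, and we deduce \eqref{eq:linear}. Section \ref{sec:ex} contains examples.

\subsection{Relations with results in the literature}
Interior regularity for a single flow is due to Xia \cite{Xia04} and to Bernot, Caselles and Morel \cite{BCM08,BCM09}. The robust model is a multi-material problem for the maximum norm; cycles in multi-material transport are discussed in \cite[Section 4]{MMT19}. Regularity for the mailing problem is asked for in \cite[Section 15.3]{BCM09}, and Colombo, De Rosa and Marchese \cite{CDM19} proved finiteness results for the connected components of its minimizers. We need a uniform bound on the number of segments, which we prove in Section \ref{sec:int}. For Steiner trees such a bound was obtained in \cite{CPT26}.

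Our combinatorial input is the theorem of Okamura and Seymour \cite{OS81}, combined with the formula for circular decompositions of \cite{BD92,CF98}. The resulting Lemma \ref{lem:OS} is not new, and the decomposition used in annuli is in the spirit of \cite{dGS97}. Weighting length by $\theta^{\alpha-1}$ is the idea behind the landscape function \cite{San07}, and Lemma \ref{lem:reroute}(b) contains the single path property of \cite{BCM09}. The count of scales at the end of Section \ref{sec:ann} is familiar from well-separated pair decompositions \cite{CK95}.

\section{Notations and preliminaries}

We fix a minimizer and set $\theta=0$ outside $E$. The letters $c,C$ denote positive constants depending only on $\alpha$, and \emph{boundedly many} means at most $C$. We write $B_r=B_r(0)$ and refer to \cite{Fed69} for currents and slicing. The \emph{load} of a weighted family of curves at a point is the total weight passing through it, counted with multiplicity. We put
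\[
\rho=\theta^{\alpha-1}\in(0,+\infty],\qquad Z(Y)=\int_Y\rho\dd\Hm ,
\]
with $0\cdot\infty=0$. Along a parametrized curve, $Z$ is counted with multiplicity.

\subsection{Local competitors}
We only use competitors which leave every $\partial T_i$ unchanged, so the pay-off plays no role.

If $X$ is convex and no damage meets $\partial X$, competitors may leave $X$. Indeed, the nearest point projection onto $X$ preserves the constraints. If the capacities of points with the same image are added, it does not increase $\M^\alpha$, by the area formula and subadditivity. In the remaining case $\partial X\subset\Sigma$, so a connected subset of $\Omega$ either lies in $X$ or misses $X$, and in the latter event there will be nothing to prove.

Let $D\subset\Omega$ be compact and connected. A density $m\ge0$ on a rectifiable subset of $D$ is \emph{admissible in $D$} if for every $i$ the measure $m\Hm$ dominates a current of finite mass with boundary $\partial(T_i\llcorner D)$. Each damage either contains $D$, and then $T_i\llcorner D=0$ is left as it is, or misses $D$. Replacing the network in $D$ therefore gives
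\begin{equation}\label{eq:min}
\int_D\theta^\alpha\dd\Hm\le\int m^\alpha\dd\Hm\qquad\text{for every admissible }m.
\end{equation}

\begin{lemma}\label{lem:conc}
If $m$ is admissible in $D$ and $\int\rho m\dd\Hm\le\int_D\theta^\alpha\dd\Hm$, then $m=\theta$ holds $\Hm$-almost everywhere in $D$.
\end{lemma}
\begin{proof}
The density $m$ vanishes almost everywhere on $\{\theta=0\}$. Elsewhere $m^\alpha\le\theta^\alpha+\alpha\rho(m-\theta)$, with equality only if $m=\theta$. Integrate and use \eqref{eq:min}.
\end{proof}

\subsection{Planar graphs}
Let $G$ be a finite graph drawn without crossings in a closed topological disc, with nonnegative capacities on its edges. Let $x_1,\dots,x_k$ be vertices on the boundary, in cyclic order, called \emph{terminals}. The Okamura--Seymour theorem \cite{OS81} states the following. Suppose that demands are prescribed between pairs of terminals, and that no cut separates more demand than its capacity. Then the demands can be met by weighted paths whose load is at most the capacity.

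For a cyclic interval $I$ of terminals, let $\kappa(I)$ be the least capacity of a cut separating $I$ from the other terminals. If a flow respects the capacities and is conserved at the other vertices, its net flux out of $I$ is at most $\kappa(I)$ in absolute value.

\begin{lemma}\label{lem:OS}
There is a finite weighted family of simple paths between terminals, with load at most the capacity, such that for every interval $I$ the paths with exactly one end in $I$ have total weight $\kappa(I)$.
\end{lemma}
\begin{proof}
Read indices modulo $k$ and put $\kappa(a,b)=\kappa(\{x_{a+1},\dots,x_b\})$ for $a\le b\le a+k$. Then $\kappa(a,a)=0$ and $\kappa(a,b)=\kappa(b,a+k)$. For $j<l<j+k$ define the demand
\[
\pi_{jl}=\tfrac12\big[\kappa(j-1,l-1)+\kappa(j,l)-\kappa(j-1,l)-\kappa(j,l-1)\big].
\]
It depends only on the unordered pair $\{x_j,x_l\}$, and it is nonnegative by submodularity of cuts. The sum of $\pi_{jl}$ over $a<j\le b<l\le a+k$ telescopes to $\kappa(a,b)$.

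It remains to check the cut condition. After adding edges of capacity zero, $G$ is connected. Every cut is then a disjoint union of cuts with both sides connected, so it suffices to consider these. By planarity, a side of such a cut meets the terminals in an interval $I$. The cut thus separates the demand $\kappa(I)$, which is at most its capacity.
\end{proof}

\section{Lagrangian description of Eulerian minimizers}\label{sec:lagr}

\begin{proof}[Proof of Theorem \ref{thm:lagr}]
Take $x_0=0$. By slicing, for almost every $R$ we have $\mu(\partial Q)=0$, the measure $\beta=\sum_{x\in\partial Q}\theta(x)\delta_x$ is finite, and each $b_i=\partial(T_i\llcorner Q)$ is a measure with $|b_i|\le\beta$. Let $\mathcal A$ be the countable set of atoms of $\beta$.

\step{Discretization}
Consider a shifted square grid of mesh $\varepsilon$, and call \emph{cells} its squares which meet $Q$. Join the centres of two cells with a common side $s$ by an edge $e_s$ of capacity $c_s=\sum_{x\in s\cap Q}\theta(x)$. To each cell $q$ meeting $\partial Q$, attach a terminal by a pendant edge of capacity $\beta(q)$.

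For almost every shift the grid misses $\mathcal A$, and slicing gives $|b_i(W)|\le\sum_{s\subset\partial W}c_s$ for every $i$ and every union $W$ of cells. Identify an interval $I$ of terminals with the union of its cells. Since $|b_i(I)|\le|b_i(W)|+\beta(W\triangle I)$ for every $W$, we obtain
\begin{equation}\label{eq:cut}
|b_i(I)|\le\kappa(I).
\end{equation}

Let $\xi$ be a unit tangent field to $E$, write $|\xi|_1=|\xi_1|+|\xi_2|$, and put $\mu_\varepsilon=\sum_sc_s\Hm\llcorner e_s$. For continuous $\varphi$ and $j=1,2$, the function $t\mapsto\sum_{x\in Q,\,x_j=t}\varphi(x)\theta(x)$ has integral $\int_Q\varphi|\xi_j|\dd\mu$ by the coarea formula. Up to an error $o(1)\mu_\varepsilon(\R^2)$, the integral $\int\varphi\dd\mu_\varepsilon$ is the sum of the Riemann sums of these two functions. Riemann sums of an integrable function converge in mean with respect to the shift. We can therefore choose a sequence $\varepsilon\to0$ and shifts such that $\mu_\varepsilon\overset*\rightharpoonup|\xi|_1\,\mu\llcorner Q$.

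\step{Passage to the limit}
Apply Lemma \ref{lem:OS}, delete the pendant edges, and parametrize the paths on $[0,1]$ with constant speed. This gives measures $P_\varepsilon$ on $C([0,1];\R^2)$ with bounded mass and bounded integral of the Lipschitz constant. By the theorems of Ascoli and Prokhorov, a subsequence converges narrowly to a finite measure $P$, concentrated on Lipschitz curves in $Q$. The distributions of both endpoints are dominated by $\beta$, so the endpoints lie in $\mathcal A$.

For distinct $x,y\in\mathcal A$, let $\pi_{xy}$ be the measure of the set of curves joining $x$ and $y$, in either direction. Let $I\subset\partial Q$ be an arc whose endpoints are not in $\mathcal A$. Apply \eqref{eq:cut} to the boundary cells whose centres lie in the cone over $I$. In the limit,
\begin{equation}\label{eq:cert}
\sum_{x\in I,\ y\notin I}\pi_{xy}\ge|b_i(I)|\qquad\text{for every }i.
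\end{equation}

By lower semicontinuity of length,
\[
\int\!\!\int_0^1\varphi(\gamma)|\dot\gamma|_1\dd t\dd P(\gamma)\le\int_Q\varphi|\xi|_1\dd\mu
\]
for all continuous $\varphi\ge0$, and hence for all Borel $\varphi\ge0$. In particular, almost every curve lies in $\{\theta>0\}$ up to zero length, and so is tangent to $\xi$. Choosing $\varphi=\rho/|\xi|_1$ we find
\begin{equation}\label{eq:meanZ}
\int Z(\gamma)\dd P(\gamma)\le\int_Q\theta^\alpha\dd\Hm .
\end{equation}

\step{Every routing of $\pi$ is admissible}
For each unordered pair with $\pi_{xy}>0$, choose any arc $\gamma\subset Q$ from $x$ to $y$ and give it the weight $p_\gamma=\pi_{xy}$. Suppose that the load $m$ satisfies $\int m^\alpha\dd\Hm<\infty$. Since $m$ is bounded, it is integrable. We claim that it is admissible in $Q$.

Prolong each $\gamma$ by the two outward radial half-lines from its endpoints. The resulting curve $\hat\gamma$ divides the plane into two components. Let $\chi_\gamma$ be the characteristic function of one of them, and put
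\[
\Delta(u,v)=\sum_\gamma p_\gamma|\chi_\gamma(u)-\chi_\gamma(v)|,\qquad \hat\mu=\sum_\gamma p_\gamma\Hm\llcorner\hat\gamma .
\]
Then $|D\Delta(u,\cdot)|\le\hat\mu$. Prolong also $T_i\llcorner Q$ along the radial half-lines from $\mathcal A$, so as to cancel its boundary. The result is the rotated gradient of a function $w_i\in BV_{\rm loc}(\R^2)$.

Let $O$ be the complement of $Q$ and of these half-lines. On $O$, the function $\Delta$ is continuous, $w_i$ has a bounded continuous representative, and \eqref{eq:cert} says that $|w_i(u)-w_i(v)|\le\Delta(u,v)$. For a countable dense set $O'\subset O$, the McShane extension
\[
w_i'=\inf_{u\in O'}\big(w_i(u)+\Delta(u,\cdot)\big)
\]
therefore agrees with $w_i$ on $O$. The condition $|Dw|\le\hat\mu$ is preserved by finite minima, as one sees by mollification, and by $L^1_{\rm loc}$ limits. Hence $|Dw_i'|\le\hat\mu$. The rotated gradient of $w_i'$, restricted to $Q$, has boundary $b_i$ and is dominated by $m\Hm$. This proves the claim.

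\step{Conclusion}
For each pair with $\pi_{xy}>0$, choose a curve joining $x$ and $y$ on which $Z$ is at most its conditional mean under $P$, and extract from it an arc with the same endpoints. These arcs form $\Gamma$. By \eqref{eq:meanZ} their load satisfies $\int\rho m\le\int_Q\theta^\alpha$, and so $\int m^\alpha<\infty$ by concavity. It is admissible by the previous step, and equals $\theta$ by Lemma \ref{lem:conc}. The optimality of $\Gamma$ follows from the previous step and \eqref{eq:min}.
\end{proof}

\section{Interior regularity}\label{sec:int}

\begin{proposition}\label{prop:int}
The measure $\mu$ is a locally finite graph in $\Omega$, and $N(B_r(x))\le C$ whenever $B_{2r}(x)\subset\Omega$.
\end{proposition}

By scaling and covering, it suffices to assume $B_8\subset\Omega$ and to show that $\mu\llcorner B_{1/2}$ consists of boundedly many disjoint segments with constant multiplicities. Apply Theorem \ref{thm:lagr} with $4<R<5$. In this section we use the representative $\theta=\sum p_\gamma\one_\gamma$. It is bounded and upper semicontinuous, so $\rho$ is lower semicontinuous and bounded away from zero. Let $d(x,y)\in[0,\infty]$ be the infimum of $Z$ over the curves joining $x$ to $y$ in $Q$.

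The obstacle is that $\theta$ could take values of arbitrarily many orders of magnitude. We shall show that boundedly many orders of magnitude account for most of the length of every arc.

\subsection{Rerouting}

\begin{lemma}\label{lem:reroute}
Let $\F\subset\Gamma$ have total weight $\tau$.
\begin{enumerate}
\item[(a)] For $\gamma\in\F$ let $\sigma_\gamma$ be a subarc of $\gamma$. Let $Y_0,Y\subset Q$ be compact sets of finite length such that the endpoints of each $\sigma_\gamma$ are joined by a curve in $Y_0\cup Y$. Then
\[
\sum_{\gamma\in\F}p_\gamma Z(\sigma_\gamma)\le\tau Z(Y_0)+\alpha^{-1}\tau^\alpha\Hm(Y).
\]
\item[(b)] A subarc from $x$ to $y$ of a member of $\Gamma$ has $Z=d(x,y)$. Two such subarcs with the same endpoints coincide.
\item[(c)] If $\overline B_t(x)\subset\overline B_4$, then $\sum_{\gamma\in\F}p_\gamma Z(\gamma\cap\overline B_t(x))\le Ct\tau^\alpha$.
\end{enumerate}
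\end{lemma}
\begin{proof}
Assume $Z(Y_0)<\infty$ and put $f=\sum_\F p_\gamma\one_{\sigma_\gamma}$. After rerouting through $Y_0\cup Y$, the load is at most $\theta-f+\tau\one_{Y_0}+\tau\one_Y$. Its $\alpha$-th power is at most $\theta^\alpha+\alpha\rho(\tau\one_{Y_0}-f)+\tau^\alpha\one_Y$, which gives (a).

For (b), take a single arc and $Y=\emptyset$. By strict concavity, equality in (a) then forces $Y_0=\sigma_\gamma$ up to zero length. For (c), let $\sigma_\gamma$ run from the first to the last point of $\gamma$ in the disc, and take $Y_0=\emptyset$, $Y=\partial B_t(x)$.
\end{proof}

Let $x\in B_3$, $\theta(x)>0$ and $0<t\le1$. A \emph{$t$-bundle at $x$} is a subfamily of $\Gamma$ of weight at least $t\theta(x)/8$, together with subarcs $x\in\sigma_\gamma\subset\overline B_t(x)$ of its members, such that
\[
\sigma_\gamma\cap\partial B_{t/2}(x)\ne\emptyset,\qquad
\rho\ge\frac{\rho(x)}{100}\ \text{ a.e.\ on }\sigma_\gamma,\qquad
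Z(\sigma_\gamma)\le C_1t^\alpha\rho(x).
\]
Here $C_1$ is eight times the constant in Lemma \ref{lem:reroute}(c). The \emph{support} of the bundle is $\bigcup\sigma_\gamma$.

\begin{lemma}\label{lem:pack}
The points which carry a $t$-bundle can be divided into at most $Ct^{-4/\alpha}$ classes, on each of which $\rho$ varies by a factor at most $C/t$. Moreover, a collection of $t$-bundles with pairwise disjoint supports has at most $Ct^{-q}$ members, where $q=q(\alpha)$.
\end{lemma}
\begin{proof}
Let $s=c_0t^{1/\alpha}$, with $c_0$ small. Cut $\partial B_{t/2}(x)$ into at most $5t/s$ arcs of length at most $s$. One of them, $J_x$, is met by subarcs of the bundle of total weight $\tau\ge s\theta(x)/40$. Select one such subarc and a point $x'\in J_x$ on it. Classify $x$ according to the squares of a grid of mesh $s$ which contain $x$ and $x'$.

Let $x,y$ be in the same class. Apply Lemma \ref{lem:reroute}(a) to the pieces from $x$ to $J_x$, with $Y_0$ the subarc selected at $y$ and $Y=[x,y]\cup[x',y']\cup J_x$. This gives
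\[
\frac{t\rho(x)}{200}\le C_1\rho(y)+Cs\tau^{\alpha-1}\le C_1\rho(y)+Cc_0^\alpha t\rho(x).
\]
For small $c_0$ we get $\rho(x)\le C\rho(y)/t$.

Now take $n$ bundles with disjoint supports at points of one class, and let $\theta_0$ be the least value of $\theta$ at these points. For each bundle, $\sum p_\gamma Z(\sigma_\gamma)\ge ct^2\theta_0^\alpha$. The union of the families has weight at most $n(C/t)^{1/(1-\alpha)}\theta_0$. Lemma \ref{lem:reroute}(c) in $\overline B_4$ yields $nt^2\le Cn^\alpha t^{-\alpha/(1-\alpha)}$, which bounds $n$ as required.
\end{proof}

\subsection{Controlling small multiplicities}

\begin{lemma}\label{lem:anchor}
There are boundedly many pairs $(g_j,\ell_j)\in B_3\times(0,\infty)$ such that every $x\in B_2$ with $\theta(x)>0$ satisfies, for some $j$,
\begin{equation}\label{eq:anchor}
\big(\ell_j+d(x,g_j)\big)^2\le C\ell_j\,\rho(x).
\end{equation}
\end{lemma}
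\begin{proof}
Let $t_0\le1$ be a dyadic number. Constants are independent of $t_0$ until it is fixed.

\step{Long points and children}
Let $x\in B_3$ with $\theta(x)>0$. For $\gamma\ni x$, let $\sigma_\gamma$ be the closure of the component of $x$ in $\gamma\cap B_{t_0}(x)\cap\{\rho>\rho(x)/100\}$, and let $r_\gamma=\max_{y\in\sigma_\gamma}|y-x|>0$.

If the arcs with $r_\gamma=t_0$ weigh at least $\theta(x)/2$, call $x$ \emph{long}, keep these arcs and put $t=t_0$. Otherwise there is a dyadic $t\le t_0$ such that the arcs with $t/2\le r_\gamma<t$ weigh at least $t\theta(x)/4$, and we keep those. In both cases Lemma \ref{lem:reroute}(c) bounds the mean of $Z(\sigma_\gamma)$ by $\frac12C_1t^\alpha\rho(x)$. Discarding at most half of the weight, we obtain a $t$-bundle at $x$. We write $t=t(x)$.

If $x$ is not long, choose a subarc of its bundle whose value $\lambda(x)$ of $Z$ is at least half of the supremum over the bundle. Its endpoints $x^\pm$ are the \emph{children} of $x$. We have $d(x,\cdot)\le2\lambda(x)$ on the support of the bundle, and
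\begin{equation}\label{eq:child}
\rho(x^\pm)\le\frac{\rho(x)}{100},\qquad d(x^+,x^-)=\lambda(x),\qquad
|x^\pm-x|\le200\frac{\lambda(x)}{\rho(x)}\le Ct(x)^\alpha .
\end{equation}
Iterating, we attach to $x$ a binary tree whose leaves are long or lie outside $B_3$. The tree is finite because $\rho$ is bounded away from zero.

\step{Separation}
For a node $y$ which is not a leaf, let $y^*$ maximize $10^n\lambda(z)$ among the nodes $z$ of its subtree which are not leaves, where $n\ge0$ is the number of generations from $y$ to $z$. Along the branch $y=y_0,\dots,y_n=y^*$,
\begin{equation}\label{eq:branch}
\lambda(y_l)\le10^{n-l}\lambda(y^*),\qquad
\frac{\lambda(y_l)}{\rho(y_l)}\le10^{l-n}\frac{\lambda(y^*)}{\rho(y^*)} .
\end{equation}
By \eqref{eq:child}, the children of $y^*$ lie within Euclidean distance $Ct(y^*)^\alpha$ of $y$.

At $l$ generations below $y^*$ we have $\lambda\le10^{-l}\lambda(y^*)$. Hence the subtree of either child of $y^*$, together with the supports of the bundles at its non-leaf nodes, lies within $d$-distance $\frac29\lambda(y^*)$ of that child. These two sets are at $d$-distance at least $\lambda(y^*)/2$ from each other.

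\step{Every node has a nearby leaf}
Starting at $y$, go to $y^*$, pass to one of its children by tossing a fair coin, and repeat until a leaf is reached. At stage $l\ge0$ there are at most $2^l$ possible starred nodes, each of probability $2^{-l}$. Their bundles have disjoint supports by the previous step. By Lemma \ref{lem:pack}, the expected Euclidean displacement is at most
\[
C\sum_{t\le t_0}t^\alpha\sum_{l\ge0}\min\{1,C2^{-l}t^{-q}\}\le C\sum_{t\le t_0}t^\alpha\log\frac2t,
\]
with $t$ dyadic. Fix $t_0=t_0(\alpha)$ so that this quantity and the bound $Ct_0^\alpha$ of the previous step are at most $1/4$. Then the subtree of every node contains a leaf within distance $1/4$ of it.

\step{Choice of the pairs}
By Lemma \ref{lem:pack}, the values of $\rho$ at long points lie in boundedly many dyadic intervals. For each interval, take a maximal collection of such points whose bundles have disjoint supports. We obtain a set $\mathcal G$ of boundedly many points such that every long point $z$ has an associated $g\in\mathcal G$ with
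\[
\tfrac12\rho(g)\le\rho(z)\le2\rho(g),\qquad d(z,g)\le C\rho(g).
\]
Our pairs are $(g^+,\ell)$, where $g^\pm\in\mathcal G$ and $\ell=d(g^+,g^-)+\rho(g^+)+\rho(g^-)$ is finite.

Let $x\in B_2$. If $x$ is long, take both $g^\pm$ equal to its associated point. Otherwise let $x^*$ be $n$ generations below $x$, and put $\lambda=\lambda(x^*)\le C\rho(x^*)$. The subtrees of the two children of $x^*$ contain leaves $z^\pm$ within distance $1/2$ of $x$. These lie in $B_3$, so they are long. Let $g^\pm$ be their associated points. Since $\lambda/2\le d(z^+,z^-)\le2\lambda$ and $\rho(z^\pm)\le\rho(x^*)$, we have $c\lambda\le\ell\le C\rho(x^*)$. Then \eqref{eq:child} and \eqref{eq:branch} give
\[
d(x,g^+)\le C10^n\ell,\qquad \rho(x)\ge100^n\rho(x^*)\ge c\,100^n\ell,
\]
and \eqref{eq:anchor} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
We show that the arcs of $\Gamma$ cross $B_1$ in boundedly many ways.

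\step{Few levels}
Let $E_{jl}$ be the set of points of $B_2$ which satisfy \eqref{eq:anchor} and $2^l\ell_j\le\rho<2^{l+1}\ell_j$. It is empty for $l<-C$, and its $d$-diameter is at most $C2^{l/2}\ell_j$. By Lemma \ref{lem:reroute}(b), $\Hm(\gamma\cap E_{jl})\le C2^{-l/2}$ for every $\gamma\in\Gamma$. In particular,
\begin{equation}\label{eq:length}
\Hm(\gamma\cap B_2)\le C .
\end{equation}
The indices $l\le L$ give at most $C(L+1)$ intervals of values of $\rho$, and the others account for length at most $C2^{-L/2}$. Choose $L$ large. We obtain boundedly many intervals $[\omega_j,2\omega_j)$, with $\omega_1\le\dots\le\omega_n$, such that on each $\gamma\cap B_2$ the function $\rho$ lies in their union outside a set of length at most $\eta/4$, where $\eta=1/(n+1)$.

\step{Few routes}
Put $r_j=2-j\eta$ and $H_j=B_{r_j}\cap\bigcup_{l\le j}\{\omega_l\le\rho<2\omega_l\}$. We prove by induction that $\Hm(H_j)\le C$, starting from $H_0=\emptyset$.

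Assume the bound for some $j\le n$. Orient the arcs arbitrarily and consider those meeting $B_{r_{j+1}}$. The \emph{core} of such an arc runs from its first to its last point in $\overline B_{r_{j+1}}$. Each of the two remaining parts $\gamma^\pm$ has length at least $\eta$ in $B_{r_j}$. Call $\gamma$ \emph{good} if both have length at least $\eta/4$ in $H_j$.

If two arcs have intersecting initial parts and intersecting final parts, they have the same core, by Lemma \ref{lem:reroute}(b). So good arcs with distinct cores give disjoint subsets $(\gamma^-\cap H_j)\times(\gamma^+\cap H_j)$ of $H_j\times H_j$, each of product measure at least $\eta^2/16$. Hence good arcs have boundedly many cores. By \eqref{eq:length}, they cover a bounded length in $B_{r_{j+1}}$.

If $j=n$, all arcs are good. If $j<n$, every other arc has length at least $\eta/2$ in $B_2\cap\{\rho\ge\omega_{j+1}\}$. By Lemma \ref{lem:reroute}(c), the weight $\tau$ of these arcs satisfies $\tau^{1-\alpha}\le C/\omega_{j+1}$. It follows that $\theta\ge c\tau$ on $H_{j+1}$. On the part $H'$ of $H_{j+1}$ not covered by good arcs, the same lemma gives $\int_{H'}\theta^\alpha\dd\Hm\le C\tau^\alpha$. Thus $\Hm(H')\le C$, which completes the induction.

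\step{Conclusion}
By the case $j=n$, the arcs meeting $B_1$ have boundedly many cores. Any two cores meet in a connected set, by Lemma \ref{lem:reroute}(b). Remove the endpoints of the cores and of their pairwise intersections. What remains consists of boundedly many disjoint open arcs, each contained in every core that it meets.

On a piece of such an open arc inside $B_1$, the multiplicity is constant. The piece is straight, since it can be replaced by its chord. Finally, a component in $B_1$ which meets $B_{1/2}$ is either the whole open arc or has length at least $1/2$. By \eqref{eq:length} there are boundedly many such components.
\end{proof}

\section{Annuli and the linear bound}\label{sec:ann}

\begin{proposition}\label{prop:ann}
Let $0<a\le b$ and $A=\{a\le|x|\le b\}$. If $\{3a/4<|x|<2b\}\subset\Omega$, then $N(A)\le C$, independently of $b/a$.
\end{proposition}

By Proposition \ref{prop:int} we may assume $a<b$. Let $G$ be the finite graph $A\cap\supp\mu$, in which the points on $\partial A$ count as additional vertices, called \emph{terminals}. If one of the two circles has no terminal, we add an isolated one. Every ring $\{r\le|x|\le2r\}$ meets at most $K=K(\alpha)$ vertices and edges of $G$. Each $T_i\llcorner A$ is a flow on $G$, conserved except at the terminals.

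\subsection{Routing with homotopy constraints}
A \emph{walk} is a curve in $A$ made of finitely many segments and circular arcs, meeting $\partial A$ only at terminals, which either joins two terminals or is closed and winds once around the origin. It is \emph{crossing} if it has one end on each circle.

\begin{lemma}\label{lem:homot}
There is a finite weighted family of walks in $G$, with load $\theta$, such that:
\begin{enumerate}
\item[(a)] the crossing walks are simple paths;
\item[(b)] there are boundedly many other walks, each a concatenation of at most three simple paths or simple cycles;
\item[(c)] the load remains admissible in $A$ if fractions of the weights are moved to homotopic walks, with endpoints fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in the universal cover of $A$, a strip with deck translation $\mathsf t$. The lifted terminals divide its boundary into \emph{gaps}. A pair of gaps is \emph{transversal} if they lie on different sides, and \emph{short} if they lie on the same side at most one period apart. Each pair $(u,v)$ separates the lifted terminals into two classes.

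Let $n_\gamma(u,v)$ be the number of lifts of a walk $\gamma$ whose ends are separated by $(u,v)$. For closed $\gamma$, let it be $1$ on transversal pairs and $0$ on the others. These numbers depend only on the homotopy class of $\gamma$. The lift of $T_i$ is the rotated gradient of a function $w_i$, constant on faces, with $w_i\circ\mathsf t=w_i+F_i$ for some constant $F_i$.

\step{A criterion for admissibility}
Suppose that a finite weighted family of walks satisfies
\begin{equation}\label{eq:hom}
\sum_\gamma p_\gamma n_\gamma(u,v)\ge|w_i(u)-w_i(v)|
\end{equation}
for all $i,u,v$. Lift the plane graph formed by the walks, and let $\Delta$ be the distance between its faces in which crossing an edge costs its load. Then $\Delta(u,v)$ is at least the left side of \eqref{eq:hom}. So $w_i'=\inf_u(w_i(u)+\Delta(u,\cdot))$ agrees with $w_i$ on the gaps, satisfies $w_i'\circ\mathsf t=w_i'+F_i$, and jumps by at most the load. Its rotated gradient descends to a flow with boundary $\partial(T_i\llcorner A)$. Thus \eqref{eq:hom} implies admissibility, and also (c).

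It suffices to check \eqref{eq:hom} on short and transversal pairs, together with
\begin{equation}\label{eq:flux}
\sum_{\gamma\text{ crossing}}p_\gamma\ge|F_i| .
\end{equation}
Indeed, let $u,v$ be on the same side, and move $v$ one period away from $u$. The right side of \eqref{eq:hom} increases by at most $|F_i|$, and $n_\gamma$ increases by one for every crossing walk. For a walk with both ends on this side, $n_\gamma$ counts the lifts whose ends enclose exactly one of $u,v$. The number enclosing $v$ is unchanged, and the number enclosing both does not increase. Hence $n_\gamma$ does not decrease. For all other walks it is zero.

\step{Construction}
Cut out $n$ consecutive sheets of the cover along two lifts of a generic radial segment. Apply Lemma \ref{lem:OS} to the lifted graph, with terminals on all four sides. In this step, $O(1)$ may depend on $G$ and on a pair of gaps, but not on $n$. The paths with an end on a radial side have total weight $O(1)$. Project all paths to $G$ and modify them as follows. Whenever we erase the loops of a path, we keep the erased simple cycles which surround the origin as separate closed walks of the same weight.

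\emph{Crossing paths.} Erase all loops. Removing one turn changes $n_\gamma$ by at most one on transversal pairs, which the new closed walk compensates. It has no effect on the other pairs.

\emph{Paths with both ends on the same circle.} Keep the path if it is simple. Otherwise write it as $\gamma_1\zeta\gamma_2$, where $\zeta$ is the first cycle to be closed. Then $\gamma_1$ is simple, and $\zeta$ surrounds the origin because the lift is simple. Erase the loops of $\gamma_2$, obtaining $\gamma_2'$. Form the walk $\gamma_1\zeta^{\pm1}\gamma_2'$, with the sign for which its lifted ends are one period further apart than those of $\gamma_1\gamma_2'$. As before, the total count on transversal pairs does not decrease. Nor does the count on short pairs, since no lift now has both ends between the gaps of a short pair.

\emph{Paths with an end on a radial side.} Erase all loops and discard the remaining simple path. If $n'$ cycles are kept, the ends of the original path are separated by at most $n'+O(1)$ translates of a given transversal pair. They are separated by $O(1)$ translates of a given short pair.

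Now divide all weights by $n$, so that the load is at most $\theta$. A given short or transversal pair has $n-O(1)$ translates in the chosen sheets. Summing the conclusion of Lemma \ref{lem:OS} over them gives \eqref{eq:hom} up to $O(1/n)$. The interval of all outer terminals gives \eqref{eq:flux} up to $O(1/n)$. The modified walks belong to a finite set independent of $n$, so the weights converge along a subsequence. The limit family satisfies \eqref{eq:hom} and \eqref{eq:flux}, and $\sum p_\gamma Z(\gamma)\le\int_A\theta^\alpha\dd\Hm$.

\step{Reduction}
Up to translation there are boundedly many short pairs. If $\gamma$ is not crossing, then on transversal pairs $n_\gamma$ is a periodic function of one of the two gaps. Restrict $n_\gamma$ to short and transversal pairs. The vectors $(n_\gamma,Z(\gamma))$ of the non-crossing walks then span a space of bounded dimension. By Carath\'eodory's theorem for cones, we can keep boundedly many of these walks, with new positive weights, without changing the weighted sum of the vectors. The load is still admissible, and it equals $\theta$ by Lemma \ref{lem:conc}.
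\end{proof}

\subsection{Counting vertices in an annulus}
A change of homotopy class can be corrected cheaply near the centre. We use this to show that, at most scales, $G$ behaves like a forest oriented towards the centre.

\begin{proof}[Proof of Proposition \ref{prop:ann}]
Cut the non-crossing walks of Lemma \ref{lem:homot} into boundedly many simple paths, each oriented so that it ends at one of its vertices nearest to the origin. Orient the crossing paths inwards. We obtain a weighted family of oriented simple paths with load $\theta$. Let $\mathcal R$ consist of $a$, $b$ and the moduli of the final points of these paths. It has boundedly many elements. Orient each edge of $G$ in a direction which carries at least half of its load.

\step{Every nonempty set $V$ of non-terminal vertices is joined to its complement by at least three edges}
Suppose not, and let $H$ be the union of the edges incident to $V$. If there is at most one joining edge, all flows restricted to $H$ have zero boundary, and $H$ can be deleted. If there are two, with outer endpoints $y,y'$, these flows have boundaries $f_i(\delta_{y'}-\delta_y)$. Then $H$ can be replaced by $[y,y']$ with capacity $f=\sup_i|f_i|$. Almost every line meeting $[y,y']$ orthogonally meets $H$ in total capacity at least $f$. So the replacement is strictly cheaper, unless $H$ is this segment with constant multiplicity. In that case it has no interior vertex.

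\step{Clusters}
Let $\Lambda\ge10$. Call a nonempty set $V$ of vertices \emph{isolated} if its distance from the other vertices and from the origin is at least $\Lambda\diam V$. Singletons are isolated, and two isolated sets are nested or disjoint. The maximal ones, which we call \emph{clusters}, therefore partition the vertices. Each has at most $K$ elements.

Given a vertex $v$, put $s_j=(4\Lambda)^{-j}|v|$. For some $1\le j\le2K+1$, no vertex has distance from $v$ in $(s_{j+1},s_j]$. The vertices in $\overline B_{s_{j+1}}(v)$ then form an isolated set. Consequently, if $V$ is a cluster and $r=\dist(0,V)$, every edge $e$ joining $V$ to its complement satisfies
\begin{equation}\label{eq:longedge}
\min\{\Hm(e),r/2\}\ge\max\{\tfrac12\Lambda\diam V,\ c_\Lambda r\},
\end{equation}
where $c_\Lambda>0$ depends only on $\Lambda$ and $\alpha$. For $0<\varepsilon<1/4$, call $V$ \emph{good} if $\mathcal R\cap[\varepsilon r,4r]=\emptyset$. A good cluster contains no terminal, and every oriented path through it goes on to reach the circle $\partial B_{\varepsilon r}\subset A$.

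\step{For suitable $\Lambda$ and $\varepsilon$, a good cluster has at most one outgoing edge}
Call a \emph{tail} a portion of one of our paths running from a vertex of $V$ to the next point on $\partial B_{\varepsilon r}$. The argument changes by at most $C\log(1/\varepsilon)$ along a tail. Indeed, inside $\overline B_{2r}$ a tail consists of at most $C\log(1/\varepsilon)$ segments. It makes boundedly many excursions outside $\overline B_{2r}$. Each can be closed to a Jordan curve by an arc of $\partial B_{2r}$, and so changes the argument by at most $4\pi$.

Take two families of tails, each of total weight at least $\tau$ and with at most one tail from each path. Let $\chi,\chi'$ be the weighted averages of their characteristic functions. Remove a total weight $\tau$ proportionally from the first family, and send it along the second. To do this, use a segment between vertices of $V$ at the start. At the end, run along $\partial B_{\varepsilon r}$ so as to restore the endpoint and the homotopy class. Apart from these connections, the new load is $\theta+\tau(\chi'-\chi)$, and the whole is admissible by Lemma \ref{lem:homot}(c). Add the inequalities \eqref{eq:min} for this competitor and for the one with the families interchanged. With $\psi=\chi'-\chi$, we get
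\begin{equation}\label{eq:second}
\int\big[2\theta^\alpha-(\theta+\tau\psi)^\alpha-(\theta-\tau\psi)^\alpha\big]\dd\Hm
\le C\tau^\alpha\Big(\diam V+\varepsilon r\log\frac1\varepsilon\Big).
\end{equation}
The integrand is nonnegative, and $C$ is independent of $\Lambda$ and $\varepsilon$.

Suppose that $e\ne e'$ are outgoing edges, with multiplicities $\theta_e\le\theta_{e'}$. Let $e_0,e_0'$ be their initial parts, with lengths given by the left side of \eqref{eq:longedge}. The tails starting along $e$ weigh at least $\theta_e/2$, and likewise for $e'$. There are two cases.
\begin{itemize}
\item[--] At least half of the tails starting along $e'$, by weight, never return to $V$. These do not run along $e_0$. Compare the two families with $\tau=\theta_e/4$. Then $|\psi|\ge1/2$ on $e_0$.
\item[--] At least half of them return to $V$. Compare the returning tails with their own portions after the first return, with $\tau=\theta_{e'}/4$. Then $|\psi|=1$ on $e_0'$.
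\end{itemize}
In both cases, strict concavity, \eqref{eq:longedge} and \eqref{eq:second} give
\[
\max\{\tfrac12\Lambda\diam V,\ c_\Lambda r\}\le C\Big(\diam V+\varepsilon r\log\frac1\varepsilon\Big).
\]
This is false if we first choose $\Lambda$ large and then $\varepsilon$ small, depending only on $\alpha$.

\step{Conclusion}
The clusters which are not good lie in boundedly many dyadic rings, so boundedly many edges are incident to them. Every good cluster has at least two incoming edges and at most one outgoing edge. Sum the difference of these two numbers over the good clusters. Edges between good clusters cancel, so there are boundedly many good clusters. Hence $G$ has boundedly many vertices and edges.
\end{proof}

\subsection{Counting scales}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:int}, it remains to prove \eqref{eq:linear} for $k\ge1$. Take $x_0=0$ and $R=1$. Let $\mathcal C$ be the set of centres of the discs, and let $U=B_1\setminus\bigcup2D_j$. For $x\in U$,
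\begin{equation}\label{eq:whitney}
\dist(x,\Sigma)\ge\min\{1,\tfrac12\dist(x,\mathcal C)\}>0 .
\end{equation}
In particular, the part of $U$ where $\dist(\cdot,\mathcal C)\ge2^{-6}$ contributes at most $C$.

For dyadic $s\le2^{-7}$, choose maximal $s$-separated sets $\mathcal C_s\subset\mathcal C$ which increase as $s$ decreases. Put $\mathcal C_s=\emptyset$ for larger $s$. The rest of $U$ is covered by the sets
\[
U_{z,s}=\{x\in U:\ \dist(x,\mathcal C)\ge s,\ |x-z|\le3s\},\qquad z\in\mathcal C_s .
\]
By \eqref{eq:whitney} and Proposition \ref{prop:int}, $N(U_{z,s})\le C$.

Call $(z,s)$ \emph{active} if some centre has distance from $z$ in $[s/100,100s]$. Then $\mathcal C_{s/128}$ contains a point $z'\ne z$ with $|z'-z|<101s$. One of $z,z'$ belongs to $\mathcal C_{s/128}\setminus\mathcal C_{128s}$, and we charge the pair to it. A centre is charged at boundedly many scales, and boundedly many times at each. So there are at most $Ck$ active pairs.

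For each $z$, group the remaining scales with $z\in\mathcal C_s$ into maximal runs of consecutive scales. There are at most $Ck$ runs in all, some of them infinite. It suffices to prove $N(W)\le C$ for every finite subset $W$ of the union of the sets $U_{z,s}$ over one run. Let $a$ and $b$ be the least and greatest distances of points of $W$ from $z$. No centre has distance from $z$ in $[a/100,33b]$. Since $W$ avoids the doubled discs, the discs with nearer centres lie in $B_{3a/4}(z)$, and those with farther centres miss $B_{2b}(z)$. Also $B_{2b}(z)\subset B_2$. Proposition \ref{prop:ann}, centred at $z$, gives $N(W)\le C$.
\end{proof}

\section{Examples and limits of the results}\label{sec:ex}

\subsection{Cycles}
The graphs in Corollary \ref{cor:global}(2) need not be forests. The mechanism is the ring of half capacity of Gomory and Hu \cite{GH61}.

\begin{example}
Place a unit source and two unit targets at the vertices of an equilateral triangle $X$ of side $1$. Take two scenarios without damage, each paying a large reward at a different target and nothing at the other two vertices. The boundary of the triangle, with capacity $1/2$, serves both scenarios at cost $3\cdot2^{-\alpha}$. As the reward tends to infinity, each scenario of a minimizer delivers mass $1-o(1)$ to its target. A forest which does this costs at least $\sqrt3-o(1)$. So for $\alpha>\log_43$ and large rewards, every minimizer has a cycle.
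\end{example}

Cycles can also stay away from $\Sigma$.

\begin{example}\label{ex:free}
Let $Q=[-2,2]^2$ and $X=[-3,3]^2$. Let $H_0$ be the unit flow to the right along $Q\cap\{x_2=\pm1\}$, and $V_0$ the unit flow upwards along $Q\cap\{x_1=\pm1\}$. Prolong each of the currents $H_0+V_0$ and $H_0-V_0$ by eight short segments, with all sixteen disjoint outside $Q$. Let $\nu$ be the sum of the boundaries of the two prolonged currents. For $i=1,2$, let $X\setminus S_i$ consist of $Q$ and the eight segments of the $i$-th current, and let $h$ be constant.

Consider minimizers as $h\to\infty$ and $\alpha\to1$. The flows in the sixteen segments tend to $1$, so comparison gives $\limsup\M^\alpha(\mu\llcorner Q)\le16$. The truncation argument of \cite[Section 3]{DMM25} gives $\theta\le|\nu|(X)/2$, hence $\limsup\mu(Q)\le16$.

The currents $H=\frac12(T_1+T_2)\llcorner Q$ and $V=\frac12(T_1-T_2)\llcorner Q$ satisfy $\|H\|+\|V\|\le\mu$, and their boundaries tend to $\partial H_0$ and $\partial V_0$. So both masses tend to their least possible value $8$. By Smirnov's decomposition of normal currents into curves \cite{Smi93}, $\supp\mu$ contains four curves converging to the four segments of $H_0$ and $V_0$. Eventually it contains a cycle in the interior of $Q$, which is part of $\Omega$.
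\end{example}

\subsection{Boundaries of damages}
For general damages, their boundaries cannot be removed from $\Sigma$.

\begin{example}\label{ex:wall}
Let $f\colon[-1,1]\to[0,1]$ be smooth and vanish exactly on $[-1,0]\cup\{1/j:j\ge1\}$. In $X=[-2,2]^2$, let $X\setminus S_1$ and $X\setminus S_2$ be the graphs of $f$ and $-f$, and let $\nu=\delta_{(1,0)}-\delta_{(-1,0)}$. For a large constant pay-off, both recovery plans of a minimizer are nonzero. The network then contains infinitely many loops accumulating at the origin.
\end{example}

We do not know whether minimizers are finite up to the boundaries of finitely many polygonal damages.

\subsection{Higher dimensions}
Planarity enters because only intervals of terminals need to be tested. Lemma \ref{lem:OS} has no analogue for arbitrary sets of terminals. In a star with four unit edges, each of the three splittings of the leaves into pairs has minimum cut $2$. A family of paths between leaves has weight at most $2$, and each path crosses two of the splittings, so the paths account for at most $4$ of the required $6$. Local finiteness in $\R^n$, $n\ge3$, is not settled here.

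\end{document}
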